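# Modular Polar Parking of Nonholonomic Robots: An Exact Criterion for Smooth Feedback Without Oscillation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In polar coordinates, the unicycle is parked by two smooth feedback modules, one that shrinks the distance and one that stabilizes the angles. We determine how far this architecture extends among smooth, bracket-generating, driftless systems with at least two states. The distance module always exists. For the steering module, each choice of weighted polar coordinates gives a dichotomy. Either a smooth static feedback parks almost every state exponentially, with converging angles, nonincreasing distance, assigned eigenvalues and a strict barrier control Lyapunov function, or, under every static feedback that is $C^1$ in these coordinates, almost no state is parked exponentially with converging angles. For equally weighted inputs, a Lie bracket test at the target decides the case. A generic system with $m\ge2$ inputs and $n>m$ states passes it exactly when $n\le 2m-1$ or $(m,n)=(2,4)$. Unequal weights and one redundant input always restore the design, but need not keep the modules decoupled. For the free nilpotent system with $m\ge2$ inputs and step $s$, some contracting scaling symmetry admits the decoupled design exactly when $s\le3$ or $(m,s)=(2,4)$.

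## I. Introduction

Brockett's condition [2] rules out continuous static stabilization of the unicycle, yet polar coordinates allow it to be parked smoothly. Todorovski, Kim, Astolfi and Krstić [1] organize this fact into a modular method. The velocity makes the distance nonincreasing, the steering stabilizes an autonomous subsystem of angles, and a strict control Lyapunov function (CLF) certifies the result. The approach to the target is exponential and free of persistent oscillation. We ask which nonholonomic systems can be parked in this way.

### A. Results preview

We construct both modules on an arbitrary compact manifold of angles. The steering module requires only one *ray*, a motion toward the target with constant angles, whose linearization is stabilizable. When the polar coordinates shrink all states to the target, we show that every uncontrollable mode of a ray is unstable. Hence either all eigenvalues can be assigned, almost globally, or smooth exponential parking forces the angles to oscillate. Deciding between the two is linear algebra, summarized in Table I.

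| System | Growth vector | Parking without oscillation |
|---|---|---|
| Unicycle, car, car with on-axle trailers (aligned target) | $(2,3,\dots,n)$ | yes |
| Spatial vehicle with surge, pitch and yaw inputs | $(3,5)$ | yes |
| Ball rolling on a plane without slip or twist | $(2,3,5)$ | no |
| Generic, $m$ inputs and $n$ states | maximal | iff $n\le2m-1$ or $(m,n)=(2,4)$ |

*Table I. Outcome for smooth feedback in the isotropic polar coordinates of Sec. II-B (Theorem 4 and Corollary 1).*

### B. Literature

*a) Designs in polar coordinates:* Aicardi et al. [3] gave a global polar design for the unicycle, and Astolfi [4] introduced singular coordinate changes ($\sigma$-processes) for chained forms and related systems. The program of [1] has since reached the kinematic bicycle [5], a tractor with one trailer [6], a spatial vehicle [7] and surface vessels [8]. Each of these recent designs is in closed form and exploits the structure of one vehicle. We know of no earlier necessary and sufficient condition for such a design to exist.

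*b) Feedbacks for general driftless systems:* Time-varying stabilizers always exist [9] and can be made homogeneous [10], but they rely on periodic excitation. Discontinuous homogeneous feedbacks are constructed in [11]. Rifford [12] obtains smooth static feedbacks that stabilize almost globally, and Rifford and Trélat [13] obtain repulsive feedbacks when no singular path is minimizing. These static results do not provide a smooth angular subsystem or assign its eigenvalues.

*c) Densities and harmonic functions:* Our convergence proofs use Rantzer's divergence criterion [14] and the idea of blending controllers by adding their fluxes [15]. Prescribing a divergence by solving a subelliptic equation comes from Khesin and Lee [16]; see also [17]. Our distance module is related to harmonic navigation [18] and to the horizontal gradient flow of Balogh and Tyson [19]. The use of a moving trajectory with controllable linearization goes back to Coron [9].

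### C. Contributions and Organization

*a) Design:* Theorems 1 and 2 give feedbacks that are smooth on the whole polar state space, including zero distance. In weighted polar coordinates they also make the target Lyapunov stable in the original coordinates. Unlike the laws of [1], they require solving linear partial differential equations, and the null set they exclude is not explicit.

*b) Classification:* Theorem 3 is the dichotomy, and Theorems 4–6 decide it. The negative statements concern exponential parking by static feedback that is $C^1$ in the stated coordinates. They do not exclude nonsmooth or slower designs.

*c) Organization:* Sections II and III fix the setting. Sections IV and V construct the modules, and Sections VI–VIII contain the classification. Two analytic lemmas are in the Appendix.

## II. Cartesian and Polar Representations

We consider
$$\dot x=\sum_{i=1}^m u_if_i(x) \tag{1}$$
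on a connected manifold $M$ of dimension $n\ge2$, with a target denoted $0$. The $f_i$ are smooth and *bracket generating*: together with their iterated Lie brackets, they span every tangent space. The manifold $M$ may be an open, connected free space among obstacles. We write $f_v=\sum v_if_i$ for $v\in\mathbb R^m$.

### A. Polar systems

**Definition 1.** Let $P$ be a connected manifold whose boundary $\mathcal T$ is compact, connected and of positive dimension. Let $F_1,\dots,F_m$ be smooth vector fields on $P$, tangent to $\mathcal T$. In collar coordinates $(\rho,\sigma)\in[0,\rho_0)\times\mathcal T$, the system $\dot q=\sum w_iF_i(q)$ reads
$$\dot\rho=\rho\,a(\rho,\sigma)w,\qquad \dot\sigma=g(\rho,\sigma)w. \tag{2}$$
Its *limit system*, on $(0,\infty)\times\mathcal T$, has coefficients $a(0,\sigma)$ and $g(0,\sigma)$. We call (2) a *polar system* if it is bracket generating on $P^\circ=P\setminus\mathcal T$ and its limit system is bracket generating. It is *modular* if $P=[0,\infty)\times\mathcal T$ and $a,g$ do not depend on $\rho$.

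The unicycle of [1] is modular, with $\mathcal T$ the torus and $w=(v/\rho,\omega)$:
$$\dot\rho=-\rho w_1\cos\gamma,\qquad\dot\delta=w_1\sin\gamma,\qquad\dot\gamma=w_1\sin\gamma-w_2. \tag{3}$$

### B. Weighted polar coordinates

Give each $f_i$ an integer weight $d_i\ge1$, and each bracket the sum of the weights of its entries. Let $\Delta_j$ be the span of the values at $0$ of all brackets of weight at most $j$, counting the $f_i$ themselves, with $\Delta_0=\{0\}$. By the theorem on privileged coordinates [20], [21], there are coordinates centered at the target and a diagonal matrix $D$ with positive integer entries such that:

- $\Delta_j$ is the sum of the eigenspaces of $D$ with eigenvalues at most $j$.
- The fields $f_i^\varepsilon(x)=\varepsilon^{d_i}\varepsilon^{-D}f_i(\varepsilon^Dx)$ extend smoothly to $\varepsilon=0$. Their limits $\hat f_i$ are polynomial and generate a nilpotent Lie algebra.

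Consequently, the value at $0$ of a bracket of weight $j$ of the $\hat f_i$ is the class in $\Delta_j/\Delta_{j-1}$ of the same bracket of the $f_i$. The $\hat f_i$ are therefore bracket generating at $0$ and, being invariant under the rescaling, on all of $\mathbb R^n$.

Set
$$x=\rho^D\sigma,\qquad|\sigma|=1,\qquad u_i=\rho^{d_i}w_i, \tag{4}$$
near the target, and extend $\rho$ to a smooth positive function on $M\setminus\{0\}$. Then
$$(\dot\rho/\rho)D\sigma+\dot\sigma=\sum w_if_i^\rho(\sigma).$$
Since $D\sigma$ is transverse to the sphere, replacing the target by $\mathcal T=S^{n-1}$ gives a polar system. Its limit system is $\dot x=\sum u_i\hat f_i(x)$.

We call the coordinates *isotropic* if all $d_i=1$. In that case $(\dim\Delta_j)_j$ is the growth vector, and near the target $\rho$ is comparable to the shortest driving distance $\inf\int|u|\,dt$ [21].

### C. Scaling symmetries

Let $\mathfrak n=\mathfrak n_1\oplus\dots\oplus\mathfrak n_s$ be a graded nilpotent Lie algebra generated by $\mathfrak n_1$. The *Carnot system* is the left-invariant system $\dot x=x\cdot u$, $u\in\mathfrak n_1$, on the simply connected group of $\mathfrak n$, written in exponential coordinates.

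A *scaling* is a derivation $D$ that preserves $\mathfrak n_1$ and whose eigenvalues have positive real parts. Choose a Euclidean norm with $D+D^\top>0$ and set $x=\rho^D\sigma$, $|\sigma|=1$, $u=\rho^Dw$. The maps $\rho^D$ are automorphisms, so the resulting polar system is modular.

## III. Preliminaries of the Feedback Design

### A. Parking and rays

**Definition 2.** A *polar feedback* is a $C^1$ map $w:O\to\mathbb R^m$ on an open set $O\subset P$. It is *modular* if it depends on $\sigma$ only. A solution in $O\cap P^\circ$ *parks* if it approaches $\mathcal T$ with $\limsup_{t\to\infty} t^{-1}\log\rho(t)<0$. It parks *without oscillation* if, in addition, it converges to a point of $O\cap\mathcal T$.

**Definition 3.** A *ray* is a pair $(\sigma^*,w^*)$ with
$$g(0,\sigma^*)w^*=0,\qquad k:=-a(0,\sigma^*)w^*>0.$$
Its linearization is $A=\partial_\sigma\big(g(0,\sigma)w^*\big)|_{\sigma^*}$, $B=g(0,\sigma^*)$. The ray is *regular* if $(A,B)$ is controllable.

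For (3), $\delta=\gamma=0$ with $w^*=(k,0)$ is a regular ray.

A *distance function* is a smooth proper function $R:P\to[0,\infty)$, positive on $P^\circ$, such that $R/\rho$ extends smoothly and positively to $\mathcal T$. The vector $F\log R:=(F_i\log R)_i$ is then smooth on $P$.

### B. Two linear operators

Fix a smooth positive measure $d\sigma$ on $\mathcal T$, and one, $\nu$, on $P^\circ$ that equals $d\rho\,d\sigma/\rho$ near $\mathcal T$ (everywhere, in the modular case). With $a_i$ and the columns $g_i$ evaluated at $\rho=0$, define for functions $h$ on $\mathcal T$ and $\Gamma$ on $P^\circ$
$$J_ih=g_ih-a_ih,\qquad \mathcal Lh=\operatorname{div}\sum_i(J_ih)g_i,\qquad L\Gamma=\operatorname{div}_\nu\sum_i(F_i\Gamma)F_i. \tag{5}$$
Here $g_ih$ and $F_i\Gamma$ are Lie derivatives. By Lemma A1, there is $h_0>0$ with $\mathcal Lh_0=0$, and $\mathcal Lh=\psi$ is solvable whenever $\int\psi\,d\sigma=0$.

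If $X$ is smooth on $P$ and tangent to $\mathcal T$, then $\operatorname{div}_\nu X$ extends smoothly to $\mathcal T$, where it equals the divergence of $X|_{\mathcal T}$.

We also use Liouville's inequality. Let $\phi_t$ be the flow of $X$ and $\mu$ a smooth positive measure. If $\operatorname{div}_\mu X\ge c$ along the orbits of a measurable set $E$ during $[0,t]$, then
$$\mu(\phi_tE)\ge e^{ct}\mu(E). \tag{6}$$

## IV. The Distance Module

The velocity law of [1] is $w_1=-k_1F_1\log\rho$, which is steepest descent of the distance. In general such a descent can stall on a set of positive measure. We prevent this by reshaping the distance. Call a smooth function $h$ on $\mathcal T$ *admissible* if $h>0$ and $\mathcal Lh>0$ at every zero of $Jh=(J_ih)_i$.

**Lemma 1.** *For each admissible $h$ there are a distance function $R$ and an integer $\lambda\ge1$ with the following properties. On $\mathcal T$ we have $R/\rho=1/h$ and $F\log R=-Jh/h$. For $\Gamma=R^{-\lambda}$, the quotient $L\Gamma/\Gamma$ is continuous and positive on $P$. For a modular system, $R=\rho/h$.*

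*Proof.* Let $R_0=\rho/h(\sigma)$ and $\Gamma_0=R_0^{-\lambda}$ on the collar. Then
$$L\Gamma_0/\Gamma_0=\lambda\big(\lambda|F\log R_0|^2-L\log R_0\big). \tag{7}$$
On $\mathcal T$ we have $F\log R_0=-Jh/h$, and at its zeros $L\log R_0=-\mathcal Lh/h<0$. By compactness, (7) is positive on $\mathcal T$ for a large integer $\lambda$. In the modular case (7) does not depend on $\rho$, and the proof is complete.

In general, (7) is positive on a compact collar $\{R_0\le r\}$. Take a smooth convex function $\Psi$ that vanishes on $(-\infty,r^{-\lambda}]$, has $\Psi'>0$ elsewhere, and equals $t-c_1$ for large $t$. Extend $\Psi(\Gamma_0)$ by zero outside the collar. Then
$$L\Psi(\Gamma_0)=\Psi'L\Gamma_0+\Psi''|F\Gamma_0|^2\ge0,$$
with strict inequality on $\{0<R_0<r\}$.

Let $Z=\{r/4\le R_0\le r/2\}$. Lemma A2 gives $\Gamma_1>0$ that tends to zero at infinity in $P^\circ$ and has $L\Gamma_1>0$ outside $Z$. Let $\chi_1$ be a cutoff that is $0$ on $\{R_0\le r/4\}$ and $1$ outside $\{R_0<r/2\}$. Since $Z$ is compact, for small $\varepsilon>0$ the function
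$$\Gamma=\Psi(\Gamma_0)+\varepsilon\chi_1\Gamma_1$$
satisfies $\Gamma>0$ and $L\Gamma>0$ on $P^\circ$. Put $R=\Gamma^{-1/\lambda}$. It is proper because $\Gamma_1$ tends to zero at infinity. Near $\mathcal T$ we have $R=R_0(1-c_1R_0^\lambda)^{-1/\lambda}$ and $L\Gamma=L\Gamma_0$, which gives the claims at the boundary. ∎

**Theorem 1 (Distance module).** *Every polar system has a distance function $R$ such that the smooth feedback*
$$\boxed{\,w=-F\log R\,} \tag{8}$$
*gives $\dot R=-|w|^2R$ and parks almost every initial state. If the system is modular, so is the feedback.*

*Proof.* If $Jh_0$ vanished identically, $h_0/\rho$ would be a nonconstant first integral of the limit system, which is bracket generating. So $Jh_0\ne0$ on some small closed ball $U$. Choose $\psi$ of zero mean and positive outside $U$, and solve $\mathcal Lh_1=\psi$. For large $C$, the function $h=h_1+Ch_0$ is positive and $Jh\neq0$ on $U$. Hence $h$ is admissible. Take $R$ and $\Gamma$ from Lemma 1.

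The formula for $\dot R$ is immediate, so each compact set $\{R\le C'\}$ is forward invariant. On it, the closed-loop field $X$ and the measure $\mu=\Gamma\nu$ satisfy
$$\operatorname{div}_\mu X=\frac{L\Gamma}{\lambda\Gamma}\ge c>0,\qquad \mu\{r\le R\le C'\}=O(r^{-\lambda}).$$
Let $E_j$ be the set of initial states in $\{R\le C'\}$ for which $R\ge e^{-cj/(2\lambda)}$ at the integer time $j$. By (6), $\mu(E_j)=O(e^{-cj/2})$. By the Borel–Cantelli lemma, almost every state lies in only finitely many $E_j$. Since $R$ is nonincreasing, such a state is parked. ∎

Smooth exponential parking is thus always possible almost everywhere. What remains is whether the angles can settle.

## V. The Steering Module

### A. Almost global stabilization of a ray

**Theorem 2 (Steering module).** *Let $(\sigma^*,w^*)$ be a ray of a polar system, and let $K$ be such that $A+BK$ is Hurwitz. There are a distance function $R$ and a smooth feedback on all of $P$ such that:*

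1. *$\dot R\le0$ everywhere;*
2. *$q^*=(0,\sigma^*)$ is an exponentially stable equilibrium, whose eigenvalues are $-k$ and those of $A+BK$;*
3. *the region of attraction $\mathcal S$ of $q^*$ is open and has a null complement.*

*In particular, almost every state parks without oscillation. If the system is modular, so is the feedback.*

*Proof.* **Step 1: the feedback on $\mathcal T$.** Take coordinates $\xi$ centered at $\sigma^*$. Put $w_{\rm loc}=w^*+K\xi$ and $Y=g(0,\cdot)w_{\rm loc}$, and let $W(\xi)$ be a quadratic Lyapunov function for $A+BK$. At $\sigma^*$ we have $w_{\rm loc}\cdot Jh_0=kh_0>0$. Hence there are a closed ball $U$ around $\sigma^*$ and $c>0$ such that
$$YW\le-cW,\qquad w_{\rm loc}\cdot Jh_0>0\quad\text{on }U.$$
For a large integer $\kappa\ge\dim\mathcal T$,
$$\operatorname{div}(W^{-\kappa}Y)=W^{-\kappa}\Big(\operatorname{div}Y-\kappa\frac{YW}{W}\Big)\ge W^{-\kappa}\quad\text{on }U\setminus\{\sigma^*\}.$$

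Let $\chi$ be a cutoff supported in the interior of $U$ and equal to $1$ on a smaller ball $U'$ around $\sigma^*$. Set $e=\operatorname{div}(\chi W^{-\kappa}Y)$. This function is smooth and bounded below on $\mathcal T\setminus\{\sigma^*\}$. On $U'\setminus\{\sigma^*\}$ it is positive and has infinite integral.

Choose $C_1>\max(0,-\inf e)$. Because that integral is infinite, there is a smooth $\varphi\ge0$, compactly supported in $U'\setminus\{\sigma^*\}$, with $\varphi\le e$ there and $\int\varphi\,d\sigma=C_1\int d\sigma$. Then $\psi=C_1-\varphi$ has zero mean, and
$$e+\psi>0\quad\text{on }\mathcal T\setminus\{\sigma^*\}. \tag{9}$$

Solve $\mathcal Lh=\psi$. After adding a large multiple of $h_0$, we have
$$h>0\ \text{ on }\mathcal T,\qquad w_{\rm loc}\cdot Jh>0\ \text{ on }U. \tag{10}$$
The zeros of $Jh$ lie outside $U$, where $e=0$ and hence $\psi>0$. So $h$ is admissible.

Let $b$ be smooth on $\mathcal T$, positive off $\sigma^*$, and equal to $W^\kappa$ on $U$. Define
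$$\boxed{\,w=\chi\,(w^*+K\xi)+b\,Jh\,} \tag{11}$$
By (5) and (9), the angular field $X_0=g(0,\cdot)w$ satisfies
$$\operatorname{div}(X_0/b)=e+\psi>0\quad\text{on }\mathcal T\setminus\{\sigma^*\}. \tag{12}$$

**Step 2: extension to $P$.** Take $R$ from Lemma 1. By (10), $w_{\rm loc}\cdot F\log R<0$ for $\sigma\in U$ and $\rho$ small. Let $\eta:P\to[0,1]$ be a cutoff, equal to $1$ near $\mathcal T$, supported in this range of $\rho$. In the modular case take $\eta\equiv1$. Set
$$w=\eta\chi\,w_{\rm loc}-\tilde b\,F\log R,\qquad\tilde b=\eta bh+1-\eta. \tag{13}$$
This equals (11) on $\mathcal T$, and everywhere in the modular case. The closed-loop field $X$ satisfies
$$X\log R=\eta\chi\,w_{\rm loc}\cdot F\log R-\tilde b\,|F\log R|^2\le0. \tag{14}$$
This proves 1) and forward completeness. On $\mathcal T$ we have $w=w^*+K\xi+O(|\xi|^2)$. The Jacobian of (2) at $q^*$ is therefore block triangular with diagonal blocks $-k$ and $A+BK$. This proves 2) and the openness of $\mathcal S$.

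**Step 3: almost every solution approaches $\mathcal T$.** Suppose (14) vanishes at a point of $P^\circ$. If $\tilde b=0$ there, then $\eta=1$ and $\sigma=\sigma^*$, and the first term of (14) is negative. So $\tilde b>0$ and $F\log R=0$. The point then lies outside the support of $\eta\chi$, and
$$\operatorname{div}_\nu X=-\tilde b\,L\log R=\tilde b\,\frac{L\Gamma}{\lambda\Gamma}>0.$$
It follows that on each compact shell $\{1/j\le R\le j\}$ the function $\operatorname{div}_\nu X-\lambda'X\log R$ is positive for large $\lambda'$. This function is the divergence of $X$ with respect to $R^{-\lambda'}\nu$. The shell has finite measure, so by (6) the states whose forward orbits remain in it form a null set. Since $R$ is nonincreasing, $R\to0$ along almost every solution.

**Step 4: almost every solution enters $\mathcal S$.** The set $\mathcal S$ contains $[0,\rho_1]\times U''$ for some $\rho_1>0$ and some open neighborhood $U''$ of $\sigma^*$. Let $Z=(0,\rho_1]\times(\mathcal T\setminus U'')$ and $\mu=\nu/b$. By (12), after decreasing $\rho_1$, we have $\operatorname{div}_\mu X\ge c'>0$ on $Z$.

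Let $E$ be the set of states whose forward orbits remain in $Z$. Since $\dot\rho/\rho$ is bounded on $Z$,
$$\phi_t(E\cap\{\rho\ge r\})\subset Z\cap\{\rho\ge re^{-Ct}\}.$$
The set on the right has $\mu$-measure $O(1+t)$, so (6) forces $\mu(E)=0$. A solution with $R\to0$ that is not in $\mathcal S$ lies in $E$ at some integer time. Such solutions start in a null set, which proves 3). ∎

**Remark 1.** In the coordinates of Sec. II-B or II-C, the feedback $u(x)$ is continuous on $M$ and smooth off the target. The function $R$ is continuous, positive definite and proper on $M$. So the target is Lyapunov stable in the original coordinates, and every solution stays in a compact subset of $M$. When $m<n$ and the $f_i(0)$ are independent, Brockett's condition shows that the exceptional null set cannot be empty.

### B. Strict barrier CLFs

The following standard converse construction supplies the certificates used in [1].

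**Proposition 1.** *In Theorem 2 there is a smooth proper function $V:\mathcal S\to[0,\infty)$, vanishing only at $q^*$ and quadratic near it, with $\dot V\le-cV$ for some $c>0$. In the modular case there is such a function $V_\sigma$ for the angular subsystem alone, and $R^2+V_\sigma$ is a strict CLF on $\mathcal S$.*

*Proof.* Let $V_0$ be smooth and proper on $\mathcal S$, positive off $q^*$, and equal near $q^*$ to a quadratic form with $XV_0\le-cV_0$. Choose a smooth $\beta\ge\max(0,XV_0+cV_0)$ that vanishes near $q^*$, and put
$$V=V_0+\int_0^\infty e^{ct}\,\beta\circ\phi_t\,dt.$$
On each compact subset of $\mathcal S$ the integrand vanishes for large $t$, so $V$ is smooth. It equals $V_0$ near $q^*$ by stability, and it is proper because $V\ge V_0$. Moreover,
$$XV=XV_0-\beta-c(V-V_0)\le-cV.$$
The same construction on $\mathcal T$ gives $V_\sigma$. The derivative of $R^2+V_\sigma$ is at most $-cV_\sigma$, and it equals $-2kR^2$ when $\sigma=\sigma^*$. ∎

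## VI. Eigenvalue Assignment or Oscillation

From now on, the polar system is one of those in Sec. II-B or II-C. A ray corresponds to the trajectory $x(t)=e^{-ktD}\sigma^*$ of the limit system, whose Cartesian input $u(t)$ decays exponentially.

A covector $p(t)$ along a trajectory is *abnormal* if it solves the adjoint variational equation and annihilates all control vector fields. A nonzero one exists exactly when the linearization along the trajectory is uncontrollable. The notion does not depend on coordinates. Nor does it change under an invertible, state-dependent linear change of inputs, because the additional terms in the adjoint equation are multiples of the quantities $p\,\hat f_i=0$.

**Lemma 2.** *A ray is regular if and only if it carries no nonzero abnormal covector. Every uncontrollable eigenvalue of $(A,B)$ has positive real part.*

*Proof.* Use the coordinates $(\log\rho,\sigma)$. An abnormal covector annihilates the velocity $(-k,0)$, so it has the form $(0,p_\sigma)$. The remaining conditions are $\dot p_\sigma=-p_\sigma A$ and $p_\sigma B=0$. This proves the first claim.

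A left eigenvector $p_0$ for an uncontrollable eigenvalue $z$ gives the complex abnormal covector $e^{-zt}(0,p_0)$. In Cartesian coordinates it is
$$p(t)=p(0)\,e^{(kD-zI)t},\qquad p(0)\ne0.$$
It also solves $\dot p=-p\sum u_i(t)\,\partial_x\hat f_i(x(t))$, where in the Carnot case $\hat f_i$ denotes the system's own fields. The coefficient is integrable on $[0,\infty)$, so $p$ is bounded. If $\operatorname{Re}z\le0$, all eigenvalues of $kD-zI$ have positive real parts, and $p$ is unbounded. Hence $\operatorname{Re}z>0$. ∎

**Theorem 3 (Dichotomy).** *Consider (1) in weighted polar coordinates, or a Carnot system with a scaling.*

1. *If there is a regular ray, then Theorem 2 and Proposition 1 apply with any prescribed radial eigenvalue $-k<0$ and any prescribed self-conjugate list of $n-1$ angular eigenvalues with negative real parts.*
2. *If there is no regular ray, then under every polar feedback the states that park without oscillation form a null set.*

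*Proof.* Multiplying $w^*$ by a positive number sets $k$ arbitrarily and preserves controllability. Pole placement then gives 1).

For 2), suppose a solution parks and converges to $q\in O\cap\mathcal T$. Then $q$ is an equilibrium. Also $\dot\rho/\rho\to a(q)w(q)$, and this limit is negative because the convergence is exponential. So $q$ and $w(q)$ define a ray.

Let $\mathcal E$ be the set of all equilibria in $O\cap\mathcal T$ that define rays. At each of them the Jacobian is block triangular, with angular block $A+B\,\partial_\sigma w$. By Lemma 2, it has an eigenvalue with positive real part.

Extend the field locally across $\mathcal T$ and apply the center-stable manifold theorem [24, Thm. III.7] to its time-one map. Each $q\in\mathcal E$ has an open neighborhood such that all points whose forward iterates stay in it lie on a Lipschitz graph of positive codimension. As in [25], countably many of these neighborhoods cover $\mathcal E$. A solution converging to a point of $\mathcal E$ eventually stays in one of them, so it lies on one of the graphs at some integer time. The flow maps are $C^1$ diffeomorphisms onto their images, so these solutions start in a null set. ∎

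## VII. Testing for a Regular Ray

### A. Isotropic coordinates

**Lemma 3.** *In weighted polar coordinates, let $v$ involve only inputs of weight one, with $f_v(0)\neq0$. The curve $\tau\mapsto\exp(\tau\hat f_v)(0)$, $\tau>0$, traversed toward $0$, is the path of a ray. This ray is regular if and only if the vectors $\operatorname{ad}_{\hat f_v}^j\hat f_i(0)$, for all $i$ and $j\ge0$, span $\mathbb R^n$. In isotropic coordinates every ray is of this form.*

*Proof.* By homogeneity, $\exp(\tau\hat f_v)(0)=\tau^D\exp(\hat f_v)(0)$, and this curve is not constant because $\hat f_v(0)=f_v(0)\ne0$. Rescale $v$ so that $\sigma^*=\exp(\hat f_v)(0)$ has norm one. The substitution $\tau=e^{-kt}$ gives the ray $(\sigma^*,-kv)$. Conversely, in isotropic coordinates a ray has input $u=e^{-kt}w^*$. The same substitution turns it into an integral curve of $\hat f_v$ issuing from $0$, with $v=-w^*/k$.

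Every solution of the adjoint equation along the curve extends to $\tau=0$ and satisfies
$$p(\tau)\hat f_i(x(\tau))=\sum_{j\ge0}\frac{\tau^j}{j!}\,p(0)\operatorname{ad}^j_{\hat f_v}\hat f_i(0),$$
where the sum is finite by nilpotency. Lemma 2 completes the proof. ∎

**Theorem 4 (Bracket test).** *For (1) in isotropic polar coordinates, the following are equivalent.*

1. *Some polar feedback parks a set of positive measure without oscillation.*
2. *Some smooth feedback on $P$ parks almost every state without oscillation.*
3. *There is $v\in\mathbb R^m$ with $f_v(0)\ne0$ such that, for all $j\ge2$,*
$$\boxed{\,\Delta_j=\Delta_{j-1}+\operatorname{span}\{\operatorname{ad}_{f_v}^{\,j-1}f_i(0):1\le i\le m\}\,} \tag{15}$$

*When they hold, so do all conclusions of Theorem 3, part 1). Suppose instead that they fail and that the $f_i(0)$ are independent. Then, under every polar feedback defined on all of $P$, the input direction $u(t)/|u(t)|$ has no limit for almost every state that parks.*

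*Proof.* The vector $\operatorname{ad}^{j-1}_{\hat f_v}\hat f_i(0)$ is the class of $\operatorname{ad}^{j-1}_{f_v}f_i(0)$ in $\Delta_j/\Delta_{j-1}$. So (15) is the spanning condition of Lemma 3, and Theorem 3 gives the equivalence.

For the last claim, by Theorem 3 it suffices to show that $\sigma(t)$ converges along any parking solution with $u/|u|\to-v$. Note that $u(t)\ne0$, since the solution is not an equilibrium. The remaining length $\ell(t)=\int_t^\infty|u|$ is finite and tends to zero, because $u=O(\rho)$.

Run the remaining path backward from the target, parametrized by length divided by $\ell$, and apply $\ell^{-D}$. Then $\ell^{-D}x(t)=y(1)$, where
$$y'=\sum v_i(\tau)f_i^{\ell}(y),\qquad y(0)=0,$$
and $v(\cdot)\to v$ uniformly on $[0,1]$ as $t\to\infty$. Hence $\ell^{-D}x(t)\to\exp(\hat f_v)(0)$. This point is nonzero because $f_v(0)\ne0$, so $\sigma(t)$ converges. ∎

**Corollary 1.** *Let $n>m\ge2$.*

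1. *For all systems whose 2-jet at the target lies outside a proper algebraic set, the test (15) is passed if and only if $n\le2m-1$ or $(m,n)=(2,4)$.*
2. *For a two-input system whose growth vector is constant near the target, it is passed if and only if that vector is $(2,3,4,\dots,n)$.*

*Proof.* The $m$ vectors in (15) satisfy the relation $\sum_iv_i\operatorname{ad}^{j-1}_{f_v}f_i=0$. So the test requires
$$\dim\Delta_j-\dim\Delta_{j-1}\le m-1\qquad(j\ge2). \tag{16}$$

1) The values at $0$ of the $f_i$, of the $[f_i,f_l]$ with $i<l$, and, when $m=2$, of the two brackets of length three are polynomial in the 2-jet. For independent $f_i(0)$ these bracket values can be prescribed freely. Hence, outside a proper algebraic set, every subfamily of these vectors has maximal rank.

If $n\le2m-1$, the $f_i(0)$ and $[f_1,f_i](0)$ span $\mathbb R^n$, so $v=e_1$ satisfies (15). If $(m,n)=(2,4)$, the values of $f_1$, $f_2$, $[f_1,f_2]$, $[f_1,[f_1,f_2]]$ form a basis, and again $v=e_1$ works.

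If $m\ge3$ and $n\ge2m$, the increment at $j=2$ is $\min\{n-m,\binom m2\}\ge m$. If $m=2$ and $n\ge5$, the increment at $j=3$ is $2$. Both violate (16).

2) With constant growth vector, $\bigoplus_j\Delta_j/\Delta_{j-1}$ is a graded Lie algebra generated by its first layer [21]. No layer before the last can vanish, so (16) gives necessity. Conversely, suppose all layers after the first are lines. For each $j$, the vectors $v$ for which $\operatorname{ad}_v$ fails to map layer $j-1$ onto layer $j$ form a proper subspace. Finitely many proper subspaces do not cover $\mathbb R^2$. ∎

For the spatial vehicle in Table I, the brackets of surge with pitch and with yaw span the two lateral directions. So (15) holds with $v$ the surge input.

### B. Unequal weights

A system that fails the test can still be parked without oscillation in other polar coordinates. In those coordinates $\rho$ need no longer be comparable to the driving distance.

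**Theorem 5.** *For every system (1) there are a field $f_0=\sum\alpha_i(x)f_i$ and an integer $N\ge2$ such that $(f_0,f_1,\dots,f_m)$, with weights $(1,N,\dots,N)$, has a regular ray. Hence (1) has a continuous static feedback, smooth off the target and in these polar coordinates, with all the properties in Theorem 3, part 1), and Remark 1. Along almost every solution the input direction $u/|u|$ converges.*

*Proof.* There is a field $f_0=\sum\alpha_if_i$ with $f_0(0)\ne0$ such that the vectors $\operatorname{ad}^j_{f_0}f_i(0)$, $0\le j\le j_0$, span $\mathbb R^n$ for some $j_0$. This is trivial if the $f_i(0)$ already span. Otherwise it is the existence of an ample geodesic from every point [26, Thm. 5.17], with $f_0$ an admissible extension of its velocity.

Let $N=j_0+2$, so that $\Delta_{2N-1}=\mathbb R^n$. Every bracket of weight below $2N$ is zero, $f_0$, or $\pm\operatorname{ad}^j_{f_0}f_i$. So the classes of these fields span all quotients $\Delta_j/\Delta_{j-1}$. By Lemma 3, the integral curve of $\hat f_0$ is a regular ray.

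The resulting feedback is applied to (1) as $u_i=\rho w_0\alpha_i+\rho^Nw_i$. Since $w_0(q^*)\ne0$, $\alpha(0)\neq0$ and $N\ge2$, its direction converges along every solution in $\mathcal S\cap P^\circ$. ∎

## VIII. The Limits of Exact Modularity

In Theorem 5 the angular dynamics may depend on $\rho$. To keep them autonomous, as in [1], we use polar coordinates that come from a symmetry. The obstruction can then survive every choice of scaling.

Say that a scaling of a Carnot system *admits the modular design* if some smooth modular feedback parks almost every state without oscillation. By Theorem 3, this holds exactly when there is a regular ray. Otherwise no polar feedback, modular or not, parks a set of positive measure without oscillation.

**Theorem 6 (Exact modularity).**

1. *A scaling $D$ admits the modular design if and only if some nonzero $v\in\mathfrak n_1$ satisfies the Kalman condition*
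$$\boxed{\,\sum_{j\ge0}(D+\operatorname{ad}_v)^j\,\mathfrak n_1=\mathfrak n\,} \tag{17}$$
2. *Let $\mathfrak n$ be free nilpotent of step $s$ on $m\ge2$ generators. Some scaling admits the modular design if and only if $s\le3$ or $(m,s)=(2,4)$.*

*Proof.* 1) Normalize $k=1$. A ray has input $u(t)=-e^{-tD}v$ with $v=-w^*\neq0$. Conversely, for any $v\ne0$ this input is integrable, so there is a unique corresponding solution that tends to the identity. Uniqueness gives $x(t+\tau)=e^{-\tau D}x(t)$, so this solution is a ray up to a shift of time.

The left-trivialized state variation $y$ caused by an input variation $\tilde u$ obeys $\dot y=-\operatorname{ad}_uy+\tilde u$. For $\zeta=e^{tD}y$ this becomes
$$\dot\zeta=(D+\operatorname{ad}_v)\zeta+e^{tD}\tilde u,\qquad e^{tD}\tilde u\in\mathfrak n_1.$$
By Lemma 2, the ray is regular if and only if (17) holds.

2) First let $DX_i=d_iX_i$ for a basis $X_1,\dots,X_m$ of $\mathfrak n_1$, with real numbers $d_i$ that are positive and rationally independent. Let $v=\sum X_i$. Write $\mathfrak n_\beta$ for the component of multidegree $\beta$. On it $D$ acts by $d\cdot\beta$, and these numbers are distinct.

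By the Hautus test, (17) fails exactly when a left eigenvector $p$ of $D+\operatorname{ad}_v$ vanishes on $\mathfrak n_1$. With eigenvalue $z$, the eigenvector equation is
$$(z-d\cdot\beta)\,p(y)=p([v,y]),\qquad y\in\mathfrak n_\beta. \tag{18}$$
If $\alpha$ is maximal, in the componentwise order, among the multidegrees on which $p\ne0$, then $z=d\cdot\alpha$. So $\alpha$ is unique, and $p$ is supported on multidegrees $\beta\le\alpha$. Conversely, any linear form on $\mathfrak n_\alpha$ extends to such a solution of (18) by downward recursion.

*The negative cases.* Let $|\alpha|\ge2$, and let $\alpha$ involve $r$ generators. The requirement $p(\mathfrak n_1)=0$ imposes at most $r$ linear conditions on $p|_{\mathfrak n_\alpha}$. Summing (18) over $y=X_1,\dots,X_m$ gives
$$\sum_i(z-d_i)\,p(X_i)=p([v,v])=0,$$
with all $z-d_i\neq0$. So at most $r-1$ conditions are independent, and (17) fails whenever $\dim\mathfrak n_\alpha\ge r$.

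By Witt's formula, $\dim\mathfrak n_{(3,2)}=2$ when $s\ge5$, and $\dim\mathfrak n_{(2,1,1)}=3$ when $m\ge3$ and $s\ge4$. In both cases (17) fails.

The pairs $(D|_{\mathfrak n_1},v)$ considered so far are dense in a nonempty open subset of $\mathfrak{gl}(\mathfrak n_1)\times\mathfrak n_1$. The maximal minors of the Kalman matrix are polynomial in the pair, so they vanish identically. Thus (17) fails for every scaling and every $v$.

*The positive cases.* Suppose an eigenvector $p$ vanishes on $\mathfrak n_1$. Up to a permutation of generators, $\alpha$ is one of
$$(1,1),\quad(2,1),\quad(3,1),\quad(2,2),\quad(1,1,1).$$
We show in each case that $p$ vanishes on $\mathfrak n_\alpha$, which is a contradiction.

Suppose $\alpha$ involves two generators. Put $Z=[X_1,X_2]$ and $Z_i=[X_i,Z]$. Equation (18), first with $y=X_1$ and then with $y=Z$, gives
$$p(Z)=0,\qquad p(Z_1)+p(Z_2)=0.$$

- For $\alpha=(1,1)$, the first equation suffices.
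- For $\alpha=(2,1)$ or $(3,1)$, the support condition gives $p(Z_2)=0$, hence $p(Z_1)=0$. In the latter case, (18) with $y=Z_1$ then gives $p([X_1,Z_1])=0$.
- For $\alpha=(2,2)$, the space $\mathfrak n_\alpha$ is spanned by $Z'=[X_2,Z_1]=[X_1,Z_2]$. Equation (18) gives $p(Z_1)=p(Z')/d_2$ and $p(Z_2)=p(Z')/d_1$. Their sum vanishes, so $p(Z')=0$.

Finally let $\alpha=(1,1,1)$. Equation (18) with $y=X_i$ shows that $p$ takes a common value $c$ on $[X_1,X_2]$, $[X_2,X_3]$ and $[X_3,X_1]$. Applied to these brackets, it gives $p([X_3,[X_1,X_2]])=d_3c$ and the two cyclic analogues. The Jacobi identity yields $(d_1+d_2+d_3)c=0$. So $c=0$, and $p$ vanishes on $\mathfrak n_\alpha$. ∎

**Remark 2.** The nilpotent model of the rolling ball is the case $(m,s)=(2,3)$. It fails the isotropic test, but admits the modular design once its two inputs are scaled at different rates. The 14-state system with $(m,s)=(2,5)$ admits it for no scaling, although Theorem 1 still parks almost all of its states by modular feedback.

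## IX. Conclusion

The two modules of polar parking have different scopes. Descent of a suitably shaped distance parks almost every state of every polar system. In weighted polar coordinates, smooth exponential parking with settling angles is possible exactly when a regular ray exists. One such ray yields almost global convergence, Lyapunov stability, eigenvalue assignment and a strict barrier CLF. In isotropic coordinates the condition holds for the unicycle, cars and on-axle trailers, and it fails for generic systems with $n\ge2m$, apart from two inputs and four states. The corresponding classification for systems with drift, and for feedback that is merely continuous in the angles, is not addressed here.

## Appendix

We use three classical facts about an operator $\mathcal A=\sum Y_i^2+Y_0+c$ with smooth coefficients on a connected manifold, where $Y_1,\dots,Y_m$ are bracket generating.

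- *Hypoellipticity* [22]: if $\mathcal Ah$ is smooth, so is the distribution $h$.
- *Subellipticity* [22]: on a compact manifold, $\|h\|_{H^\epsilon}\le C\big(\|h\|_{L^2}+\sum_{i\ge1}\|Y_ih\|_{L^2}\big)$ for some $\epsilon>0$.
- *Strong maximum principle* [23]: if $c\le0$, $\mathcal Ah\ge0$ and $h$ attains a nonnegative maximum, then $h$ is constant.

**Lemma A1.** *The equation $\mathcal Lh=\psi$ has a smooth solution for every smooth $\psi$ of zero mean. There is a smooth $h_0>0$ with $\mathcal Lh_0=0$.*

*Proof.* The $g_i$ are the projections of the limit fields, so they are bracket generating on $\mathcal T$. Let $H$ be the completion of $C^\infty(\mathcal T)$ for the norm $(\|h\|^2+\sum\|g_ih\|^2)^{1/2}$. By subellipticity, $H$ embeds compactly in $L^2$.

The bilinear form of $-\mathcal L$ is $\int\sum(g_ih-a_ih)\,g_i\varphi\,d\sigma$. It becomes coercive on $H$ after adding a multiple of the $L^2$ product. Hence the Fredholm alternative holds for $\mathcal L$ and its adjoint
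$$\mathcal L^*\varphi=\operatorname{div}\sum(g_i\varphi)g_i+\sum a_i\,g_i\varphi,$$
and solutions with smooth data are smooth. The adjoint has no term of order zero, so its kernel consists of the constants, by the maximum principle. This proves solvability and shows that $\ker\mathcal L$ is spanned by one function $h_0$.

If $h_0$ changed sign, some smooth positive function would be orthogonal to it, and hence equal to $\mathcal L^*\varphi$ for a smooth $\varphi$. This is impossible at a maximum of $\varphi$. So we may take $h_0\ge0$. The maximum principle, applied to $-h_0$ and $\mathcal L-C$ with $C$ large, gives $h_0>0$. ∎

**Lemma A2.** *Let $Z\subset P^\circ$ be compact with nonempty interior. There is a smooth $\Gamma_1>0$ on $P^\circ$, tending to zero at infinity, with $L\Gamma_1>0$ outside $Z$.*

*Proof.* Choose a smooth $\beta>0$ that tends to zero at infinity, and a smooth $c\ge1$ with $(c-L)\beta\ge\beta$. Let $\varphi$ be a nonzero smooth function supported in $Z$, with $0\le\varphi\le\beta$.

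Exhaust $P^\circ$ by relatively compact open sets $\Omega_j\supset Z$. By the Lax–Milgram theorem, $(c-L)G_j=\varphi$ has a solution in the completion of $C_c^\infty(\Omega_j)$ for the norm $\big(\int(G^2+|FG|^2)\,d\nu\big)^{1/2}$. Testing with the negative part of $G_j$ and with $(G_j-\beta)^+$ gives $0\le G_j\le\beta$.

A weak-$*$ limit point $\Gamma_1$ of the $G_j$ satisfies $0\le\Gamma_1\le\beta$ and $(c-L)\Gamma_1=\varphi$ in distributions. It is smooth by hypoellipticity, nonzero because $\varphi\neq0$, and positive by the maximum principle. Outside $Z$ we have $L\Gamma_1=c\,\Gamma_1>0$. ∎

## References

[1] V. Todorovski, K. H. Kim, A. Astolfi, and M. Krstić, "Nonholonomic robot parking by feedback—Part I: Modular strict CLF designs," arXiv:2511.15119, 2025.

[2] R. W. Brockett, "Asymptotic stability and feedback stabilization," in *Differential Geometric Control Theory*. Birkhäuser, 1983.

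[3] M. Aicardi, G. Casalino, A. Bicchi, and A. Balestrino, "Closed loop steering of unicycle like vehicles via Lyapunov techniques," *IEEE Robot. Autom. Mag.*, vol. 2, 1995.

[4] A. Astolfi, "Discontinuous control of nonholonomic systems," *Syst. Control Lett.*, vol. 27, 1996.

[5] V. Todorovski, K. H. Kim, A. Astolfi, and M. Krstić, "Global exponential stabilization of the kinematic bicycle model of a car in polar coordinates," arXiv:2607.26442, 2026.

[6] V. Todorovski, Y. Wang, Z. Ren, J. Leung, and M. Krstić, "Global exponential stabilization of the unicycle tractor-trailer in polar coordinates," arXiv:2612.12263, 2026.

[7] K. H. Kim, V. Todorovski, M. Diagne, and M. Krstić, "Global exponential and inverse optimal stabilization of a 3D nonholonomic vehicle in spherical coordinates," arXiv:2609.24192, 2026.

[8] K. Y. Pettersen and M. Krstić, "Control of underactuated surface vessels—Part I: Stabilization in polar coordinates," arXiv:2611.28620, 2026.

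[9] J.-M. Coron, "Global asymptotic stabilization for controllable systems without drift," *Math. Control Signals Syst.*, vol. 5, 1992.

[10] P. Morin, J.-B. Pomet, and C. Samson, "Design of homogeneous time-varying stabilizing control laws for driftless controllable systems via oscillatory approximation of Lie brackets in closed loop," *SIAM J. Control Optim.*, vol. 38, 1999.

[11] L. Grüne, "Homogeneous state feedback stabilization of homogeneous systems," *SIAM J. Control Optim.*, vol. 38, 2000.

[12] L. Rifford, "Stratified semiconcave control-Lyapunov functions and the stabilization problem," *Ann. Inst. H. Poincaré Anal. Non Linéaire*, vol. 22, 2005.

[13] L. Rifford and E. Trélat, "On the stabilization problem for nonholonomic distributions," *J. Eur. Math. Soc.*, vol. 11, 2009.

[14] A. Rantzer, "A dual to Lyapunov's stability theorem," *Syst. Control Lett.*, vol. 42, 2001.

[15] A. Rantzer and F. Ceragioli, "Smooth blending of nonlinear controllers using density functions," in *Proc. European Control Conf.*, 2001.

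[16] B. Khesin and P. Lee, "A nonholonomic Moser theorem and optimal transport," *J. Symplectic Geom.*, vol. 7, 2009.

[17] K. Elamvazhuthi and S. Berman, "Density stabilization strategies for nonholonomic agents on compact manifolds," *IEEE Trans. Autom. Control*, vol. 69, 2024.

[18] C. I. Connolly, J. B. Burns, and R. Weiss, "Path planning using Laplace's equation," in *Proc. IEEE Int. Conf. Robot. Autom.*, 1990.

[19] Z. M. Balogh and J. T. Tyson, "Polar coordinates in Carnot groups," *Math. Z.*, vol. 241, 2002.

[20] R. M. Bianchini and G. Stefani, "Graded approximations and controllability along a trajectory," *SIAM J. Control Optim.*, vol. 28, 1990.

[21] F. Jean, *Control of Nonholonomic Systems: From Sub-Riemannian Geometry to Motion Planning*. Springer, 2014.

[22] L. Hörmander, "Hypoelliptic second order differential equations," *Acta Math.*, vol. 119, 1967.

[23] J.-M. Bony, "Principe du maximum, inégalité de Harnack et unicité du problème de Cauchy pour les opérateurs elliptiques dégénérés," *Ann. Inst. Fourier*, vol. 19, 1969.

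[24] M. Shub, *Global Stability of Dynamical Systems*. Springer, 1987.

[25] I. Panageas and G. Piliouras, "Gradient descent only converges to minimizers: Non-isolated critical points and invariant regions," in *Proc. Innovations in Theoretical Computer Science*, 2017.

[26] A. Agrachev, D. Barilari, and L. Rizzi, "Curvature: A variational approach," *Mem. Amer. Math. Soc.*, vol. 256, 2018.
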